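# Exact Acceleration and the Optimal Linear Rate for Non-convex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study momentum methods for recovering $x\in\mathbb R^n$ from the magnitudes of $m$ Gaussian measurements. Zhou, Zhang and Liang proved an accelerated bound for Nesterov's method on the amplitude loss, up to an uncontrolled error term. We remove this term and double the exponent of the bound. With optimal curvature constants, the result holds on a ball of dimension-free radius for every ratio $m/n>2$, and both the rate and the ratio are sharp. We then correct the signs used by the heavy-ball method and obtain the local rate $\sqrt{n/m}$ for every ratio $m/n>1$. Finally, we show that no algorithm based on matrix-vector products has a better dimension-free rate.**

## I. Introduction

Let $x\in\mathbb R^n$ be a fixed nonzero signal, and let $A\in\mathbb R^{m\times n}$, $m>n$, have independent $\mathcal N(0,1/m)$ entries. Phase retrieval asks for $\pm x$ given $A$ and the entrywise magnitudes
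$$y=|Ax|. \tag{1}$$
The reshaped Wirtinger flow [2] approaches this task through the non-convex and non-smooth problem
$$\textbf{(P)}\qquad \min_{z\in\mathbb R^n}\ \ell(z):=\tfrac12\big\||Az|-y\big\|^2, \tag{2}$$
using the gradient $\nabla\ell(z):=A^\top(Az-y\odot\operatorname{sgn}(Az))$.

Zhou, Zhang and Liang [1] added Nesterov's momentum to this flow. Suppose that $m/n$ exceeds a large constant, and let $L$ and $\mu$ be upper curvature and restricted strong convexity constants of $\ell$. Their main result [1, Theorem 2] is
$$\ell(z^{(t)})\le\Big(1-\sqrt{\mu/L}\Big)^t\Big[\ell(z^{(0)})+\frac\mu2\|z^{(0)}-x\|^2\Big]+E_t. \tag{3}$$
The term $E_t$ accumulates the violations of convexity along the trajectory and is not bounded in [1]. Hence (3) does not by itself imply convergence.

This paper determines the true rate of that algorithm, the number of measurements it needs, and the best rate available to any algorithm with the same cost per iteration.

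### A. Our Contributions

Write $s=\sqrt{n/m}$. The rates below refer to $\|z^{(t)}-x\|$ and hold up to an arbitrarily small additive constant. The upper bounds hold for all iterations and all starting points in a ball of dimension-free radius, without resampling.

1. The algorithm of [1] has rate $1-\sqrt{\mu/L}$, so its loss decays at the square of the rate in (3), with no error term. For the optimal $\mu,L$, the rate is $2s/(1+s)$ and any ratio $m/n>2$ suffices (Theorem 1). This includes ratios at which restricted strong convexity is false.
2. A sign-corrected heavy-ball method has rate $s$ for every ratio $m/n>1$ (Theorem 2). No smaller ratio is possible, since $y$ does not determine $\pm x$ when $m\le n$.
3. No adaptive randomized algorithm that multiplies once by $A$ and once by $A^\top$ per iteration has a dimension-free rate below $s$ (Theorem 3).

### B. Related Work

Xiong, Chi, Hu and Zhang [3] proved linear convergence of momentum methods under the regularity condition. They describe regions of stable parameters but do not obtain an accelerated rate. Maunu and Molina-Fructuoso [4] proved acceleration for the smooth quartic loss, with $m\gtrsim n\log n$ and rate $1-\Theta(1/\sqrt{\log n})$. Like [3] and [5], we view a momentum method as a linear system with nonlinear feedback, but we control the feedback one measurement at a time.

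Our sign correction is an Onsager correction, an idea from approximate message passing (AMP). The closest algorithm is AMP.A of Ma, Xu and Maleki [6]. Freezing its divergence coefficient gives our update (8), with one more memory term inside the sign. They also observe that a version of its state evolution is locally attracted to the signal for $m/n>1$. That analysis lets $n\to\infty$ at a fixed iteration and does not cover arbitrary data-dependent starts. Chen, Shen and Xu [7] proved that randomly initialized Bayes-optimal AMP reaches any *fixed* accuracy for $m/n>\delta_{\rm str}\approx1.13$. We use their theorem as an initialization and obtain convergence to $\pm x$ itself.

For linear least squares, Pedregosa and Scieur [8], [9] found the optimal polynomial methods under the Marchenko–Pastur law and their relation to heavy-ball momentum. Theorem 3 combines this extremal problem with a two-sided version of the block Krylov reduction of Chewi et al. [10]; see also [11]. Related lower bounds for general first-order methods appear in [12].

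### C. Organization and Notations

Section II describes the geometry of the sign errors. Section III states the convergence guarantees, Section IV gives the lower bound, and Section V concludes. All proofs are in the appendices.

We write $H=A^\top A$, $b=Ax$ and $\lambda_\pm=(1\pm s)^2$. Let $\nu$ be the semicircle law
$$\nu(d\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi s^2}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+].$$
Then $\nu_{\rm MP}(d\lambda)=\nu(d\lambda)/\lambda$ is the Marchenko–Pastur law. Norms are Euclidean or spectral, $\odot$ is the entrywise product, and $\operatorname{sgn}(0)=0$. The principal submatrix of $M$ indexed by $S$ is $M_{SS}$. The closed ball is $\mathcal B(x,r)$, and $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|$. Constants $c,C,c_1,C_0,\dots$ are positive and absolute, while $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.

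## II. Geometrical Properties of the Sign Errors

With the sign error $f(z)=y\odot\operatorname{sgn}(Az)-b$, the gradient becomes
$$\nabla\ell(z)=H(z-x)-A^\top f(z). \tag{4}$$
Very close to $x$, we have $f=0$ and $\ell$ is a quadratic with Hessian $H$. Thus $\mu=\lambda_-$ and $L=\lambda_+$ are asymptotically the best constants one could hope for in (3). The following elementary observation shows what a single wrong sign can do.

**Lemma 1.** *Let $n\to\infty$ with $m/n\to\delta>1$, and fix $r>0$. With probability tending to one:*

*(i) if $\delta<4$, some $z\in\mathcal B(x,r\|x\|)$ satisfies $\ell(x)-\ell(z)-\langle x-z,\nabla\ell(z)\rangle<0$;*

*(ii) if $\delta<2$, this ball contains a strict local minimizer $z$ with $\nabla\ell(z)=0$ and $\ell(z)>0$.*

By (i), the restricted strong convexity assumed in [1] fails below the ratio $4$. We replace it with a property that describes how sparse sign errors propagate.

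**Lemma 2.** *Let $Q$ be a fixed polynomial whose degree and coefficients are bounded in absolute value by $B$. Put $M=AQ(H)A^\top$ and $k=s^2\int Q\,d\nu$. For $\theta\in(0,1/4)$ and $\gamma>0$,*
$$\max_{|S|\le2\theta m}\|(M-kI)_{SS}\|\le C\|M\|\sqrt{\theta\log(1/\theta)}+\gamma$$
*with probability at least $1-C'e^{-c'm}$, where $c',C'>0$ depend only on $B,\theta,\gamma$.*

The effect of a past sign error on the current measurements is given by a matrix of this form. Lemma 2 says that, among a small set of measurements, each wrong sign acts essentially only on itself. It therefore suffices to compute this self-response and either show that it is small or subtract it.

## III. Accelerated Flows for Solving Phase Retrieval

We begin with the algorithm of [1], in which $u^{(0)}=z^{(0)}$. We allow the two starting points to differ.

> **Algorithm 1** (Accelerated reshaped Wirtinger flow [1]). Given $z^{(0)},u^{(0)}$, for $t\ge0$ set
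> $$z^{(t+1)}=u^{(t)}-\eta\nabla\ell(u^{(t)}),\qquad u^{(t+1)}=z^{(t+1)}+\beta(z^{(t+1)}-z^{(t)}). \tag{5}$$

**Theorem 1.** *Let $0<\mu\le\lambda_-$ and $L\ge\lambda_+$. Set*
$$\eta=\frac1L,\qquad \beta=\frac{1-\sqrt{\mu/L}}{1+\sqrt{\mu/L}},\qquad \rho=1-\sqrt{\mu/L},$$
*and let $0<\varepsilon\le\min\{1/2,1-\rho\}$. Assume one of the following:*

*(a) $(\mu,L)=(\lambda_-,\lambda_+)$ and $m\ge2n/(1-\varepsilon)$;*

*(b) $m\ge C_0n$.*

*Then, with probability at least $1-C_\varepsilon e^{-c_\varepsilon m}$, for all $z^{(0)},u^{(0)}\in\mathcal B(x,c\varepsilon^{16}\|x\|)$ and all $t\ge0$,*
$$\max\{\|z^{(t)}-x\|,\|u^{(t)}-x\|\}\le C\varepsilon^{-4}(\rho+\varepsilon)^t\Delta,\qquad \ell(z^{(t)})\le C\varepsilon^{-8}(\rho+\varepsilon)^{2t}\Delta^2, \tag{6}$$
*where $\Delta=\max\{\|z^{(0)}-x\|,\|u^{(0)}-x\|\}$.*

Any admissible $\varepsilon\le\sqrt\rho-\rho$ gives (3) with $E_t=0$, up to a dimension-free factor. Small $\varepsilon$ gives nearly twice the exponent. In case (b), $C_0$ does not depend on $\mu$ or $L$, even when $\beta$ is close to one.

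In case (a), $\beta=s$ and $\rho=2s/(1+s)$. The ratio $2$ is sharp, because the point in Lemma 1(ii) is a fixed point of (5). The rate is sharp too. Sufficiently close to $x$ the iteration is linear, and along the bottom eigenvector of $H$ both characteristic roots tend to $\rho$ (see Step 2 of Appendix II).

The obstruction at the ratio $2$ arises because a wrong sign reinforces itself. With heavy-ball momentum, this self-response turns out to last exactly one step and to have size $n/m$. It can therefore be subtracted without any extra matrix-vector product.

> **Algorithm 2** (Sign-corrected heavy-ball flow). Given $z^{(0)}$, put $z^{(-1)}=z^{(0)}$ and $b^{(-1)}=0$. For $t\ge0$ set
> $$b^{(t)}=y\odot\operatorname{sgn}\Big(Az^{(t)}-\frac nm\,b^{(t-1)}\Big), \tag{7}$$
> $$z^{(t+1)}=z^{(t)}-A^\top(Az^{(t)}-b^{(t)})+\frac nm\,(z^{(t)}-z^{(t-1)}). \tag{8}$$

**Theorem 2.** *Let $m>n$ and $0<\varepsilon\le\min\{1/2,1-s\}$. With probability at least $1-C_\varepsilon e^{-c_\varepsilon m}$, for all $z^{(0)}\in\mathcal B(x,c\varepsilon^{16}\|x\|)$ and all $t\ge0$, Algorithm 2 satisfies*
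$$\|z^{(t)}-x\|\le C\varepsilon^{-4}\Big(\sqrt{n/m}+\varepsilon\Big)^t\|z^{(0)}-x\|. \tag{9}$$

The condition number $\kappa=\lambda_+/\lambda_-$ diverges as $m/n\downarrow1$. With $\varepsilon=(1-s)/2$, Theorem 2 reduces the error by a factor $\alpha\le 1/2$ in $O(\sqrt\kappa\log(\kappa/\alpha))$ iterations. Square-root acceleration thus persists down to the information-theoretic limit.

Both theorems are uniform over the ball, so the starting point may be computed from the same data.

**Corollary 1.** *(i) Let $m\ge C_1n$. Run Algorithm 1 with $\eta=(1+s)^{-2}$ and $\beta=s$, with $z^{(0)}=u^{(0)}$ given by the spectral method of [1], [2]. For every $\varepsilon\in(0,1/10]$, with probability at least $1-C_\varepsilon e^{-c_\varepsilon m}$,*
$$\operatorname{dist}(z^{(t)},x)\le C_\varepsilon\Big(\frac{2s}{1+s}+\varepsilon\Big)^t\|x\|\quad\text{for all }t.$$

*(ii) Let $\|x\|=1$, fix $m/n=\delta>\delta_{\rm str}\approx1.13$, and fix $\varepsilon$ as in Theorem 2. With probability $1-O_{\delta,\varepsilon}(m^{-10})$, an initialization using $O_{\delta,\varepsilon}(\log n)$ matrix-vector products makes Algorithm 2 satisfy $\operatorname{dist}(z^{(t)},x)\le(s+\varepsilon)^t$ for all $t$.*

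## IV. Optimality of the Convergence Rate

A *$T$-round algorithm* receives $y$ and accesses $A$ only through $T$ rounds, each consisting of one product with $A$ followed by one with $A^\top$. Its queries and output may be arbitrary measurable functions of the earlier answers and of independent randomness.

**Theorem 3.** *Fix $T\ge1$ and $r>0$, and let $n\to\infty$ with $m/n\to\delta\in(1,\infty)$. Let $x=x_0+rh$, where $x_0$ is deterministic and $h$ is uniform on the unit sphere, independently of $A$. The output $\hat z$ of any $T$-round algorithm that knows $x_0$ and $r$ satisfies*
$$\operatorname{dist}(\hat z,x)\ge\sqrt{1-s^2}\;s^T\,\|x_0-x\|$$
*with probability tending to one.*

For $\|x_0\|=1$ and small $r$, the point $x_0$ lies in the ball of Theorem 2. Taking $T$ large rules out any bound of the form (9) with a rate below $s$ and with radius and prefactor independent of $n$. The proof even reveals the signs of $Ax$ to the algorithm. Locally, losing the signs therefore costs nothing in the optimal rate.

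For example, at $m=8n$ the rates of Algorithms 1 and 2 are about $0.52$ and $0.35$. Gradient descent with a constant step cannot beat $2s/(1+s^2)\approx0.63$, even on the quadratic piece around $x$.

## V. Conclusion

Nesterov's method on the amplitude loss attains its exact accelerated rate for every sampling ratio above $2$. Subtracting the self-response of the signs from the heavy-ball method lowers this ratio to $1$ and gives the optimal rate $\sqrt{n/m}$. The results concern real Gaussian measurements, and the powers of $\varepsilon$ have not been optimized. For ratios between $1$ and $\delta_{\rm str}$, we provide no efficient initialization.

## Appendix I. Proofs for Section II

We use the standard bound [13] that all singular values of $A$ lie in $[1-s-a,1+s+a]$ with probability at least $1-2e^{-ma^2/2}$.

*Proof of Lemma 1.* Let $P=AH^{-1}A^\top$. Each $P_{jj}$ has the $\mathrm{Beta}(n/2,(m-n)/2)$ law, so a union bound gives $\max_j|P_{jj}-1/\delta|\to0$ in probability. Let $i$ minimize $y_i$, and let $\mathbf e_i$ be the $i$th coordinate vector. For $0<\alpha\le4$, put
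$$z=x-\alpha b_iH^{-1}A^\top\mathbf e_i,\qquad\text{so that}\qquad Az=b-\alpha b_iP\mathbf e_i.$$
Then $\|z-x\|\le4y_i/\sigma_{\min}(A)=o(\|x\|)$ in probability. The $i$th sign is reversed if $\alpha P_{ii}>1$.

(i) If $Az$ has no zero entry, then $\ell(z)=\frac12\|A(z-x)-f(z)\|^2$. With (4), this gives
$$\ell(x)-\ell(z)-\langle x-z,\nabla\ell(z)\rangle=\tfrac12\|A(z-x)\|^2-\tfrac12\|f(z)\|^2.$$
For $\alpha P_{ii}>1$, the right side is at most $\frac12(\alpha^2P_{ii}-4)y_i^2$. Since $P_{ii}>1/4$, this is negative for $\alpha$ slightly above $1/P_{ii}$. Only finitely many $\alpha$ produce a zero entry.

(ii) Take $\alpha=2$. As $P_{ii}>1/2$, the $i$th sign is reversed. For $j\ne i$ we have $P_{ji}^2\le P_{ii}(1-P_{ii})<1/4$, so $|2b_iP_{ji}|<y_j$ and the other signs are unchanged. Hence $f(z)=-2b_i\mathbf e_i$, and (4) gives $\nabla\ell(z)=0$. Near $z$ the loss is quadratic with Hessian $H\succ0$, and $\ell(z)=2y_i^2(1-P_{ii})>0$. ∎

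*Proof of Lemma 2.* Let $O$ be an independent Haar orthogonal $m\times m$ matrix. Replacing $A$ by $OA$ preserves its law and replaces $M$ by $OMO^\top$, which has the same norm and trace. Put $\bar k=\operatorname{tr}M/m$. Conditionally on $M$, concentration on the sphere [14] gives, for each fixed unit vector $v$,
$$\mathbb P\big(|v^\top OMO^\top v-\bar k|>a\|M\|\big)\le2e^{-cma^2}.$$
Let $p=\lfloor2\theta m\rfloor$; the case $p=0$ is trivial. For each support of size $p$, take a $1/4$-net of its unit sphere. These nets have at most $(9em/p)^p\le e^{C\theta m\log(1/\theta)}$ points in total. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on such a net. Hence, with probability at least $1-2e^{-\theta m}$,
$$\max_{|S|\le2\theta m}\|(M-\bar kI)_{SS}\|\le C\|M\|\sqrt{\theta\log(1/\theta)}.$$

It remains to compare $\bar k=\operatorname{tr}(HQ(H))/m$ with $k$. For $j\ge1$, the Wishart moment expansion [15] gives, uniformly in $n\le m$,
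$$\tfrac1m\mathbb E\operatorname{tr}H^j=s^2\int\lambda^{j-1}d\nu+O_j(1/m).$$
The function $A\mapsto\frac1m\sum_i\min\{\sigma_i(A)^2,5\}^j$ is $O_j(m^{-1/2})$-Lipschitz in the Frobenius norm. By the singular value bound, it equals $\operatorname{tr}H^j/m$ outside an exponentially small event, and the two expectations differ by $O_j(e^{-cm})$. Gaussian concentration for $j\le B+1$ now gives $|\bar k-k|\le\gamma$ with the stated probability. ∎

## Appendix II. Proof of Theorems 1 and 2

We treat both algorithms together. For Algorithm 2, set $\rho=s$, $\beta=s^2$ and $\Delta=\|z^{(0)}-x\|$. In both cases $\beta\le\rho$. Put
$$\varrho=\rho+\varepsilon/2<1,\qquad q=\rho+\varepsilon\le1.$$

**Step 1: A linear system driven by the sign errors.** For Algorithm 1, let $e_t=u^{(t)}-x$ and $f_t=f(u^{(t)})$, and define
$$N(w)=(1+\beta)w-\beta w^2,\qquad D_\lambda(w)=1-(1-\eta\lambda)N(w),\qquad W(w)=\eta N(w).$$
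For Algorithm 2, let $e_t=z^{(t)}-x$ and $f_t=b^{(t)}-b$, and define
$$D_\lambda(w)=1-(1+s^2-\lambda)w+s^2w^2,\qquad W(w)=w.$$
The recursions (4), (5) and (8) give the identity of formal power series
$$D_H(w)\sum_{t\ge0}e_tw^t=e_0-\beta w(z^{(0)}-x)+W(w)A^\top\sum_{t\ge0}f_tw^t.$$
Define polynomials $R_j,Q_j$ by $1/D_\lambda=\sum_{j\ge0}R_j(\lambda)w^j$ and $W/D_\lambda=\sum_{j\ge1}Q_j(\lambda)w^j$, with $R_{-1}=0$. Then
$$e_t=g_t+\sum_{j=1}^tQ_j(H)A^\top f_{t-j},\qquad g_t=R_t(H)e_0-\beta R_{t-1}(H)(z^{(0)}-x). \tag{10}$$

**Step 2: Bounds on the polynomials.** Write $D_\lambda(w)=(1-\xi_1w)(1-\xi_2w)$, and first let $\lambda\in[\lambda_-,\lambda_+]$.

For Algorithm 1, the $\xi_i$ are the roots of $\xi^2-\tau(1+\beta)\xi+\tau\beta$, where
$$0\le\tau:=1-\eta\lambda\le1-\mu/L=4\beta/(1+\beta)^2.$$
The discriminant is nonpositive, so $|\xi_i|^2=\tau\beta\le\rho^2$. At $\lambda=\mu$, both roots equal $\rho$. For Algorithm 2, $|1+s^2-\lambda|\le2s$ gives $|\xi_i|=s=\rho$.

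Let $\mathcal I\subset[0,5]$ consist of the $\lambda\ge0$ within $\varepsilon^2/16$ of $[\lambda_-,\lambda_+]$. On the circle $|\xi|=\varrho$, the polynomial $(\xi-\xi_1)(\xi-\xi_2)$ has modulus at least $\varepsilon^2/4$. Moving $\lambda$ by at most $\varepsilon^2/16$ changes it there by at most $3\varepsilon^2/16$, since $\eta\le1$. By Rouché's theorem, $|\xi_i|\le\varrho$ throughout $\mathcal I$.

Consequently $|R_j|\le(j+1)\varrho^j$ on $\mathcal I$. Using $\beta\le\varrho$, we obtain
$$\alpha_j:=\sup_{\mathcal I}|Q_j|\le3j\varrho^{j-1},\qquad \sum_{j\ge1}\alpha_jq^{-j}\le\frac{3q}{(q-\varrho)^2}\le\frac{12}{\varepsilon^2}. \tag{11}$$
If the spectrum of $H$ lies in $\mathcal I$, then also
$$\|g_t\|\le2(t+1)\varrho^t\Delta\le4\varepsilon^{-1}q^t\Delta. \tag{12}$$

**Step 3: The self-response.** Let $k_j=s^2\int Q_j\,d\nu$ and $K(w)=\sum_{j\ge1}k_jw^j$. By (11), $K$ is analytic on a neighborhood of the closed unit disc. For $0<|w|\le1$, we have $W/D_\lambda=1/(\lambda+\zeta)$, where
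$$\zeta=L\Big(\frac1{N(w)}-1\Big)\ \text{ for Algorithm 1},\qquad \zeta=\frac1w+s^2w-1-s^2\ \text{ for Algorithm 2}.$$
By Step 2, $\lambda+\zeta\ne0$ on $[\lambda_-,\lambda_+]$. Hence there is exactly one $\chi=\chi(w)$ with
$$s(\chi+1/\chi)=\zeta+1+s^2,\qquad|\chi|<1. \tag{13}$$
Let $U_j$ be the Chebyshev polynomial of the second kind, evaluated at $\phi=(1+s^2-\lambda)/(2s)$. The $U_j$ are orthonormal for $\nu$, with $U_0=1$, and their generating function gives
$$\frac1{\lambda+\zeta}=\frac{\chi/s}{1-2\phi\chi+\chi^2}=\frac\chi s\sum_{j\ge0}U_j\chi^j.$$
Integrating yields $K=s\chi$. There are three cases.

*Algorithm 2.* Equation (13) is solved by $\chi=sw$. Thus
$$k_1=s^2,\qquad k_j=0\quad(j\ge2). \tag{14}$$

*Algorithm 1, case (a).* Here $\beta=s$ and $L=(1+s)^2$, so (13) reads $s(1+\chi)^2/\chi=(1+s)^2/N(w)$. Its solution is $\chi=sw/(1+s-sw)$. Thus
$$k_j=s\Big(\frac s{1+s}\Big)^j,\qquad\sum_{j\ge1}|k_j|=s^2=\frac nm.$$

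*Algorithm 1, case (b).* For real $a$, consider the set of $(w,\chi)\in\mathbb C^2$ such that
$$|w|=1,\quad|\chi|<1,\quad\operatorname{Re}\chi=a,\quad sN(w)(\chi^2+1)=\big(L+(1+s^2-L)N(w)\big)\chi.$$
Since $k_1\ne0$, the function $\operatorname{Re}K$ is real-analytic and nonconstant on the unit circle, so this set is finite. These sets form one semialgebraic family with parameters $(s,L,\beta,a)$. The finite members of such a family have uniformly bounded cardinality [16, Ch. 3]. The same holds with $\operatorname{Im}\chi$ in place of $\operatorname{Re}\chi$. Let $N_0$ be a common bound.

The total variation of a function is the integral of the cardinalities of its level sets. Hence $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ each have variation at most $2N_0$ on the circle. Hardy's inequality [17, Ch. 3] states that $\sum_{j\ge0}|a_j|/(j+1)\le\frac12\int_0^{2\pi}|F(e^{i\varphi})|\,d\varphi$ for $F=\sum_j a_jw^j$ in the Hardy space $H^1$. Applied to $F=K'$, it gives $\sum_j|k_j|\le2N_0s$. This is at most $1/4$ if $C_0=64N_0^2$.

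In both cases of Theorem 1, we conclude that
$$1-2\sum_{j\ge1}|k_j|\ge\varepsilon. \tag{15}$$

**Step 4: The good event.** Put $\theta=c_1\varepsilon^7$, and define
$$M_j=AQ_j(H)A^\top,\qquad\omega_j=\max_{|S|\le2\theta m}\|(M_j-k_jI)_{SS}\|.$$
We claim that, for small $c_1$, the following hold with probability at least $1-C_\varepsilon e^{-c_\varepsilon m}$.

- (E1) The spectrum of $H$ lies in $\mathcal I$. In particular, $\|A\|\le3$.
- (E2) At most $\theta m/2$ indices have $y_i\le\theta\|x\|/(4\sqrt m)$.
- (E3) $\sum_{j\ge1}\omega_jq^{-j}\le\varepsilon/4$.

The singular value bound gives (E1). The indices satisfy the inequality in (E2) independently, each with probability at most $\theta/4$, so Hoeffding's inequality gives (E2).

On (E1), we have $\|M_j\|\le5\alpha_j$ and $\omega_j\le\|M_j-k_jI\|\le6\alpha_j$. Moreover, $\alpha_jq^{-j}\le3\varepsilon^{-1}j(1-\varepsilon/2)^{j-1}$. Hence there is $J=J(\varepsilon)$ such that the terms $j>J$ contribute at most $\varepsilon/12$ to (E3).

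The degrees and coefficients of $Q_1,\dots,Q_J$ are bounded in terms of $J$ alone. Apply Lemma 2 to each, with $\gamma=\varepsilon^{J+1}/(12J)$. By (11) and $q\ge\varepsilon$,
$$\sum_{j\le J}\omega_jq^{-j}\le C\varepsilon^{-2}\sqrt{\theta\log(1/\theta)}+\varepsilon/12\le\varepsilon/6$$
when $c_1$ is a small absolute constant. This proves (E3).

These events do not involve the starting point, and the rest of the proof is deterministic.

**Step 5: A necessary condition for a wrong sign.** Remove the self-response from $Ae_t$ by setting
$$v_t:=Ae_t-\sum_{j=1}^tk_jf_{t-j}=Ag_t+\sum_{j=1}^t(M_j-k_jI)f_{t-j}. \tag{16}$$
Let $S_t$ be the support of $f_t$. Always $|f_{t,i}|\le2y_i$. We claim that
$$i\in S_t\quad\Longrightarrow\quad|v_{t,i}|\ge\varepsilon y_i. \tag{17}$$

For Algorithm 1, $Au^{(t)}=b+v_t+\sum_jk_jf_{t-j}$. If $i\in S_t$, the sign of the $i$th entry differs from that of $b_i$. This requires $y_i\le|v_{t,i}|+2y_i\sum_j|k_j|$, and (15) gives (17).

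For Algorithm 2, (14) shows that the argument of the sign in (7) equals
$$b+v_t+s^2f_{t-1}-s^2(b+f_{t-1})=(1-s^2)b+v_t$$
for $t\ge1$. For $t=0$ it equals $b+v_0$. Since $1-s^2\ge\varepsilon$, (17) follows.

**Step 6: Induction.** We prove that, for all $t\ge0$,
$$|S_t|\le\theta m,\qquad\|f_t\|\le48\varepsilon^{-2}q^t\Delta. \tag{18}$$
Assume (18) at all earlier times, which is vacuous for $t=0$. By (11), (12) and (16),
$$\|v_t\|\le\big(12\varepsilon^{-1}+6\cdot12\cdot48\,\varepsilon^{-4}\big)q^t\Delta\le\varepsilon\theta^{3/2}\|x\|/6.$$
The last inequality holds because $\Delta\le c\varepsilon^{16}\|x\|$ with $c$ small. Therefore at most $16\theta m/36<\theta m/2$ indices have $|v_{t,i}|\ge\varepsilon\theta\|x\|/(4\sqrt m)$. By (17), every other index of $S_t$ is counted in (E2). Hence $|S_t|\le\theta m$.

Each set $S_t\cup S_{t-j}$ now has at most $2\theta m$ elements. Thus (16), (17) and (E3) give
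$$\|f_t\|\le\frac2\varepsilon\|(v_t)_{S_t}\|\le\frac2\varepsilon\Big(\|Ag_t\|+\sum_{j=1}^t\omega_j\|f_{t-j}\|\Big)\le\frac2\varepsilon\Big(\frac{12}\varepsilon+\frac\varepsilon4\cdot\frac{48}{\varepsilon^2}\Big)q^t\Delta=\frac{48}{\varepsilon^2}q^t\Delta.$$
This proves (18).

Substituting (11), (12) and (18) in (10) yields $\|e_t\|\le1732\,\varepsilon^{-4}q^t\Delta$, which proves Theorem 2. For Algorithm 1,
$$z^{(t+1)}-x=\frac{e_{t+1}+\beta(z^{(t)}-x)}{1+\beta},\qquad\frac\beta{1+\beta}=\frac\rho2\le\frac q2.$$
By induction, $\|z^{(t)}-x\|\le3464\,\varepsilon^{-4}q^t\Delta$. Finally, $\ell(z)\le\frac12\|A(z-x)\|^2\le\frac52\|z-x\|^2$, which completes the proof of Theorem 1. ∎

## Appendix III. Initialization: Proof of Corollary 1

We use two known results.

**Proposition 1** ([2, Proposition 1]). *For every $r>0$ there are $C_r,c_r>0$ such that, if $m\ge C_rn$, the spectral initialization satisfies $\operatorname{dist}(z^{(0)},x)\le r\|x\|$ with probability at least $1-e^{-c_rm}$.*

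**Proposition 2** ([7, Theorem 2.1]). *Let $\|x\|=1$ and fix $m/n=\delta>\delta_{\rm str}$, where $\delta_{\rm str}\approx1.13$ is defined in [7, eq. (18)]. Fix $a\in(0,1)$. With probability $1-O_{\delta,a}(m^{-10})$, one of the first $O_{\delta,a}(\log m)$ iterates $v$ of randomly initialized Bayes-optimal AMP satisfies $|\langle v,x\rangle|\ge(1-a)\|v\|$.*

The events (E1)–(E3) are the same for $x$ and $-x$, so we may choose whichever sign is closer to $z^{(0)}$.

(i) Take $C_1\ge3$ large enough that Proposition 1 places $z^{(0)}$ in the ball of Theorem 1(a) for the parameter $1/10$. Since $\rho+1/10<0.84$, both iterates enter the ball for the parameter $\varepsilon$ after $t_0(\varepsilon)$ steps. Apply Theorem 1(a) again from that time, and absorb $(\rho+\varepsilon)^{-t_0}\le\varepsilon^{-t_0}$ into $C_\varepsilon$.

(ii) Normalize the iterates in Proposition 2, and let $z^{(0)}$ be the one with the smallest loss. This takes $O(\log n)$ products. By Theorem 2, it suffices to show that $\operatorname{dist}(z^{(0)},x)\le r$ for a small fixed $r=r(\varepsilon)$.

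Let $\mathcal D$ be the set of unit vectors $z$ with $\operatorname{dist}(z,x)>r$. For fixed $z\in\mathcal D$, the entries of $|Az|-y$ are independent. The $i$th entry is one of $\pm(A(z-x))_i$ and $\pm(A(z+x))_i$, so its density is at most $C\sqrt m/r$. The volume formula for balls gives
$$\mathbb P\big(\||Az|-y\|\le4\xi\big)\le(C\xi/r)^m.$$
The set $\mathcal D$ has a $\xi$-net of at most $(3/\xi)^n$ points. As $\delta>1$, a small $\xi=\xi(\delta,r)$ makes $(3/\xi)^n(C\xi/r)^m\le e^{-m}$. Together with $\|A\|\le3$, this shows that $\||Az|-y\|>\xi$ on all of $\mathcal D$, outside an exponentially small event.

With $a=\xi^2/18$, Proposition 2 supplies a candidate within $\xi/3$ of $\pm x$. Its residual is at most $\xi$, so $z^{(0)}\notin\mathcal D$. ∎

## Appendix IV. Proof of Theorem 3

**Step 1: A stronger oracle.** Fix the algorithm's random seed and reveal $Ah$. Maintain subspaces $\mathcal V\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, initially $\{0\}$ and $\operatorname{span}(Ah)$. There are two kinds of steps.

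- In a *right step*, the algorithm adds a unit vector $p\perp\mathcal V$ to $\mathcal V$. The oracle reveals $A$ on all of $\mathcal V$, and $\mathcal U$ becomes $\mathcal U+A\mathcal V$.
- In a *left step*, it adds a unit vector $p\perp\mathcal U$ to $\mathcal U$. The oracle reveals $A^\top$ on all of $\mathcal U$, and $\mathcal V$ becomes $\mathcal V+A^\top\mathcal U$.

An ordinary query is simulated by taking $p$ along its component orthogonal to the current subspace, or arbitrarily if that component vanishes. The dimensions remain bounded in terms of $T$.

Start with an extra right query $x_0$, which makes $y=|Ax_0+rAh|$ known. End with an extra right query $\hat z$. There are $T$ left steps in total. The final $\mathcal V$ contains $x_0$ and $\hat z$, so
$$\operatorname{dist}(\hat z,x)\ge r\,d(h,\mathcal V), \tag{19}$$
where $d(h,\mathcal V)$ is the distance from $h$ to the subspace.

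**Step 2: Adaptivity does not help.** The group $O(m)\times O(n)$ acts on $X=(A,h)$ by $(A,h)\mapsto(O_1AO_2^\top,O_2h)$ and preserves its law. Let $G_l$ be the subgroup fixing $\mathcal U$ and $\mathcal V$ pointwise after $l$ steps. We claim that the conditional law of $X$ given the answers so far is $G_l$-invariant.

We use the following fact. If a compact group preserves the law of $X$ and $\Phi$ is equivariant, then the conditional law of $X$ given $\Phi(X)$ is invariant under the stabilizer of $\Phi(X)$. Indeed, averaging any version of the conditional law over Haar measure gives an equivariant version.

For $l=0$, apply the fact to $\Phi=Ah$. At a right step, apply it to the subgroup of $G_l$ fixing $p$, with $\Phi$ the restriction of $A$ to the enlarged $\mathcal V$. The stabilizer of $\Phi(X)$ is $G_{l+1}$. Left steps are symmetric, and the claim follows.

Let $Y_l=(X,p_1,\dots,p_l)$, and let $\Psi$ be a bounded invariant function of $Y_{l+1}$. Given the answers up to step $l$, draw a Haar element $\Gamma\in G_l$ independently of $X$. These answers determine $p_1,\dots,p_{l+1}$, and $\Gamma$ fixes $p_1,\dots,p_l$. Hence
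$$\mathbb E\Psi(Y_{l+1})=\mathbb E\Psi(\Gamma^{-1}X,p_1,\dots,p_{l+1})=\mathbb E\Psi(X,p_1,\dots,p_l,\Gamma p_{l+1}).$$
Given $Y_l$, the vector $\Gamma p_{l+1}$ is uniform on the unit sphere of $\mathcal V^\perp$ or $\mathcal U^\perp$. These subspaces are equivariant functions of $Y_l$. Averaging over the last vector therefore gives an invariant function of $Y_l$ that does not depend on the algorithm.

By backward induction, $d(h,\mathcal V)$ has the same law for all algorithms. We may thus assume that the right queries are independent vectors $g_i\sim\mathcal N(0,I_n/n)$ and the left queries are independent vectors $g_i'\sim\mathcal N(0,I_m/n)$.

**Step 3: Reduction to polynomials.** By induction on the number of left steps, the final $\mathcal V$ is contained in
$$\mathcal W=\operatorname{span}\{H^jh:1\le j\le T\}+\sum_i\operatorname{span}\{H^jg_i,\ H^jA^\top g_i':0\le j\le T\}.$$
Consider the Gram matrix of $h$ and these finitely many generators. Given $A$ with $\|A\|\le3$, each entry has variance $O_T(1/n)$, and entries involving two different random vectors have mean zero. By the Marchenko–Pastur theorem [15], the Gram matrix converges in probability to a block diagonal matrix. Its blocks are moment matrices of $\nu_{\rm MP}$ or $\nu$, taken from now on at $s=\delta^{-1/2}$, and are positive definite. Therefore
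$$d(h,\mathcal W)^2\longrightarrow\min\Big\{\int P^2\,d\nu_{\rm MP}:\ \deg P\le T,\ P(0)=1\Big\}$$
in probability.

Let $U_j$ be as in Appendix II. Then $1/\lambda=\sum_js^jU_j$ and $U_T^2=\sum_{j=0}^TU_{2j}$. For any admissible $P$, the polynomial $(P-1)/\lambda$ has degree below $T$ and is $\nu$-orthogonal to $U_T$. Hence
$$\int PU_T\,d\nu_{\rm MP}=s^T,\qquad\int U_T^2\,d\nu_{\rm MP}=\sum_{j=0}^Ts^{2j}.$$
By the Cauchy–Schwarz inequality,
$$\int P^2\,d\nu_{\rm MP}\ge\frac{s^{2T}}{\sum_{j=0}^Ts^{2j}}>(1-s^2)s^{2T}.$$
The last inequality is strict, so (19) proves the theorem. ∎

## References

[1] Y. Zhou, H. Zhang and Y. Liang, "Geometrical properties and accelerated gradient solvers of non-convex phase retrieval," *Allerton Conference on Communication, Control, and Computing*, 2016.

[2] H. Zhang and Y. Liang, "Reshaped Wirtinger flow for solving quadratic systems of equations," *Advances in Neural Information Processing Systems*, 2016.

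[3] H. Xiong, Y. Chi, B. Hu and W. Zhang, "Analytical convergence regions of accelerated gradient descent in nonconvex optimization under regularity condition," arXiv:1810.03229.

[4] T. Maunu and M. Molina-Fructuoso, "Acceleration and implicit regularization in Gaussian phase retrieval," arXiv:2311.12888.

[5] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

[6] J. Ma, J. Xu and A. Maleki, "Optimization-based AMP for phase retrieval: The impact of initialization and $\ell_2$-regularization," arXiv:1801.01170.

[7] Y. Chen, Y. Shen and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654.

[8] F. Pedregosa and D. Scieur, "Average-case acceleration through spectral density estimation," arXiv:2002.04756.

[9] D. Scieur and F. Pedregosa, "Universal average-case optimality of Polyak momentum," arXiv:2002.04664.

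[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, "Query lower bounds for log-concave sampling," *Journal of the ACM*, 2024.

[11] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[12] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[17] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.
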